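# How Many Predictors Can the Neural Network Test for Neglected Nonlinearity Accommodate?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks, quasi-likelihood ratio test, many predictors, weighted bootstrap, Gaussian comparison, spherical spin glass

## Abstract

The null distribution of the artificial neural network (ANN) test for neglected nonlinearity is known when the number of predictors $k$ is fixed. We let $k$ grow with the sample size $n$. For exogenous Gaussian predictors, we show that the Gaussian process approximation to the quasi-likelihood ratio (QLR) statistic and Hansen's weighted bootstrap are both valid whenever $k^3/n\to0$. This holds uniformly over all sets of hidden unit weights within a given radius, including sets containing the singular point zero. The condition cannot be weakened: with skewed errors the test can over-reject as soon as it fails, and its size can tend to one. The best general results for singular covariances require $k^5/n\to0$, up to logarithms. Our improvement comes from a comparison inequality for suprema of multiplier processes that needs no lower bound on the covariance matrix. We also identify the limit of $QLR_n/k$ as the squared ground state energy of a spherical spin glass.

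## 1 Introduction

The ANN test for neglected nonlinearity adds one hidden unit to a linear regression and asks whether the fit improves (White (1989), Bierens (1990), Lee, White, and Granger (1993)). A suitable single unit can reveal any departure from linearity (Stinchcombe and White (1998)). The test is most attractive when there are many predictors, because the unit has only $k$ weights, whereas a cubic expansion has of the order of $k^3$ terms.

The null distribution is nonstandard, since the weights are not identified under linearity (Davies (1977), Hansen (1996)). Cho, Ishida, and White (2011, CIW hereafter) point out that linearity arises in two ways: the output weight may vanish ("type 1"), or the input weights may vanish ("type 2"). They show that one Gaussian process accounts for both if the activation has a nonzero second derivative at zero, and they calibrate the QLR statistic by Hansen's weighted bootstrap. White and Cho (2012) treat a vanishing second derivative. These results hold $k$ fixed, so they do not tell us how many predictors a given sample can support.

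Fixed-$k$ theory can be a poor guide here. Tan and Zhu (2022) find that the wild bootstrap breaks down for the integrated conditional moment test when $k$ diverges. Other regression checks have been designed for many predictors (e.g., Lavergne and Patilea (2012)), but we know of no corresponding theory for the QLR test.

The natural tool is the high-dimensional central limit theorem. Discretizing the weights turns the statistic into a maximum of $p$ sums, with $\log p$ of order at least $k$. Chernozhukov, Chetverikov, and Kato (2017) justify Gaussian and bootstrap approximations to such maxima when $(\log p)^7/n\to0$, and conjecture that the exponent three suffices. For general covariance matrices, the best exponent we know of is five (Deng and Zhang (2020), Chernozhukov, Chetverikov, Kato, and Koike (2022)). Sharper bounds require a smallest eigenvalue bounded away from zero (Chernozhukov, Chetverikov, and Koike (2023)), nondegenerate pairs and triples of coordinates (Fang, Koike, Liu, and Zhao (2023)), or log-concave summands (Fang and Koike (2021, 2024)). A continuum of hidden units has none of these properties. The type 2 null adds a further obstacle: near zero weights, even a bounded unit becomes an unbounded polynomial once it is standardized.

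We determine the threshold exactly. The weighted bootstrap is valid for every set of weights if $k^3/n\to0$, with no logarithmic loss and no condition on the second derivative (Theorem 2). Conversely, with skewed errors, CIW's second-derivative condition implies that the bootstrap fails for some grid of weights once $k$ is of order $n^{1/3}$ (Theorem 3). The main tool, Theorem 1, is not specific to ANNs. It gives the conjectured exponent three for a broad class of multiplier sums with singular covariance (Corollary 1).

We proceed as follows. Section 2 gives the model, the comparison inequality, and the null distribution. Section 3 examines two sets of weights: a ball, for which we compute the leading term of the statistic, and a grid, for which we show that the threshold is sharp. Section 4 concludes. All proofs are in the Appendix.

## 2 The DGP and the ANN Model with Many Predictors

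Write $Z_t:=(1,X_t')'$. The null hypothesis is $\mathcal H_0: Y_t=Z_t'\beta+U_t$ for some $\beta$, with the following data generating process (DGP).

**Assumption A1 (DGP):** (i) *$X_1,\dots,X_n\in\mathbb R^k$ are jointly Gaussian with mean zero and common nonsingular covariance $V$, and $\mathrm{var}(\sum_t a_t'X_t)\le C_0\sum_t a_t'Va_t$ for all $a_1,\dots,a_n$;* (ii) *the $U_t$ are IID and independent of the predictors, with mean zero, variance $\sigma^2>0$, and $E\exp(c|U_t|)<\infty$ for some $c>0$.*

A1 permits serially correlated predictors, but not lagged values of $Y_t$.

**Assumption A2 (Model):** *The fitted network is $Z_t'\beta+\lambda\Psi(X_t'\delta)$, where $\beta$ and $\lambda$ are unrestricted and $\delta\in\Delta$. The function $\Psi$ is analytic and not affine, and each of its derivatives of order at least one is bounded. The set $\Delta\subset\{\delta:\delta'V\delta\le R^2\}$ contains a nonzero point.*

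The logistic, softplus, and sine activations satisfy A2, with any fixed bias. The exponential does not. We write $c_j:=\Psi^{(j)}(0)$.

Throughout, $k$, $\Delta$, and the law of the predictors may depend on $n$, while $\Psi$, $R$, $C_0$, and the law of $U_t$ are fixed. Constants $C$ depend only on the fixed quantities. Our conclusions hold along every such sequence and are therefore uniform in $\Delta$. By invariance we take $V=I_k$ and $\sigma=1$. The Euclidean norm is $|\cdot|$, and $N$ is a standard normal variable.

Let $Z$ have rows $Z_t'$. For $w\in\mathbb R^n$, let $P_w$ be the projection onto the columns of $\mathrm{diag}(w)Z$, and let $M_w:=I_n-P_w$. For a function $g$, put $wg:=(w_tg(X_t))_{t\le n}$ and

$$T(g;w,\varepsilon):=\frac{\{\varepsilon'M_w(wg)\}^2}{|M_w(wg)|^2},$$

with $0/0:=0$. Let $\iota$ be the vector of ones, $\hat U:=M_\iota Y$, $\hat\sigma^2:=|\hat U|^2/n$, and $\Psi_\delta(x):=\Psi(x'\delta)$. Under $\mathcal H_0$, CIW's statistic and its weighted bootstrap version are

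$$QLR_n=\hat\sigma^{-2}\sup_{\delta\in\Delta}T(\Psi_\delta;\iota,U),\qquad QLR_n^*=\sup_{\delta\in\Delta}T(\Psi_\delta;\hat U,\zeta),$$

where $\zeta\sim N(0,I_n)$ is independent of the data. The test rejects if $QLR_n>c_\alpha^*$, the $1-\alpha$ quantile of $QLR_n^*$ given the data.

### 2.1 The Standardized Hidden Unit

Following CIW, write $\delta=hd$ with distance $h$ and direction $d$, $|d|=1$. For $h>0$, let $f_h(z)$ be the residual of $\Psi(hz)$ on $(1,z)$ under the standard normal law, scaled so that $Ef_h(N)^2=1$.

**Lemma 1.** *Given A2, $f_h(z)$ extends to a smooth function on $[0,R]\times\mathbb R$, each of whose partial derivatives is bounded by a polynomial in $|z|$. Up to sign, $f_0$ is the normalized Hermite polynomial of degree $m:=\min\{j\ge2:c_j\ne0\}$.*

Thus $h=0$ represents the type 2 null. Let $G$ be the centered Gaussian process with

$$E[G(h,d)G(\tilde h,\tilde d)]=E[f_h(d'X_t)f_{\tilde h}(\tilde d'X_t)]=\sum_{j\ge2}a_j(h)a_j(\tilde h)(d'\tilde d)^j,\tag{1}$$

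where the $a_j(h)$ are the normalized Hermite coefficients of $f_h$. Put $\bar G:=\sup\{|G(h,d)|:h>0,\ hd\in\Delta\}$.

The mean of $\bar G$ may be of order $\sqrt k$, while its fluctuations may be as small as $1/\sqrt k$. Valid critical values therefore require a relative accuracy of $o(1/k)$.

### 2.2 A Comparison Inequality

In this subsection $\Theta$ is any countable set, and $G$ and $G^\circ$ are any centered Gaussian processes on $\Theta$ with variances at most one. Their covariance kernels are $\Sigma$ and $\Sigma^\circ$, and $\omega:=E\sup|G|$, $\omega^\circ:=E\sup|G^\circ|$. The process $G^\circ$ is auxiliary and may be zero.

For a symmetric kernel $K$, call $K[i,j]:=K_{ii}+K_{jj}-2K_{ij}$ its *increments*. Put $\rho(i,j)^2:=(\Sigma+\Sigma^\circ)[i,j]$, and let $\|K\|_\rho$ be the least $e$ such that

$$|K_{ij}|\le e\quad\text{and}\quad|K[i,j]|\le e\,\rho(i,j)^2\qquad\text{for all }i,j\in\Theta.$$

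Let $S:=\sum_{t\le n}\varepsilon_tv_t$, where the $v_t\in\mathbb R^\Theta$ are nonrandom and the $\varepsilon_t$ are IID with mean zero and variance one. By Skorokhod's embedding we may take $\varepsilon_t=B_t(\tau_t)$, where the $(B_t,\tau_t)$ are IID pairs of a Brownian motion and a stopping time, with $E\tau_t=1$ and $E\tau_t^j\le C_jE|\varepsilon_t|^{2j}$. For Gaussian $\varepsilon_t$ we take $\tau_t=1$. With $q(s):=\mathbb P(\tau_t>s)$, define

$$\mathcal D:=\int_0^\infty\Big\|\sum_{t:\tau_t>s}v_tv_t'-q(s)\Sigma\Big\|_\rho\,ds.$$

**Theorem 1.** *For all $a\in[-\infty,\infty)^\Theta$, $D\in(0,1)$, and $\eta>0$,*

$$\mathbb P\{\sup(S+a)\le0\}\le\mathbb P\{\sup(G+a)\le\eta\}+\mathbb P(\mathcal D\ge D)+C\Big(\frac D{\eta^2}+\frac{D\omega+\sqrt D\,\omega^\circ}\eta\Big),$$

*where $C$ is an absolute constant. The same inequality holds with $S$ and $G$ interchanged.*

Neither the size of $\Theta$ nor any eigenvalue of $\Sigma$ enters the bound. Smoothing the maximum produces a large term in the second derivative, which existing arguments bound in absolute value. Our proof makes this term have a favorable sign, by running the comparison Gaussian on a random clock that is slightly fast or slightly slow.

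The proof draws on several known ideas. Embedding all summands in parallel is the method of Eldan, Mikulincer, and Zhai (2020). The sign argument is Slepian's, in the form given by Chatterjee (2005). For non-Gaussian versions of it, see Hajek (1985) and Nourdin, Peccati, and Viens (2014).

The following consequence does not use A1 or A2.

**Corollary 1.** *Let the $X_t$ be IID with any distribution, and let $g_1,\dots,g_p$ satisfy $Eg_j(X_t)^2=1$. Suppose that the sub-Gaussian norm of each $(g_i\pm g_j)(X_t)$, including $i=j$, is at most a fixed multiple of its $L^2$ norm. Let the $\varepsilon_t$ be as above, independent of the $X_t$, with bounded sixth moment. Let $G$ be centered Gaussian with covariances $Eg_ig_j$. If $(\log p)^3/n\to0$, then*

$$\sup_u\Big|\mathbb P\Big(\max_j\Big|n^{-1/2}\sum_t\varepsilon_tg_j(X_t)\Big|\le u\Big)-\mathbb P\big(\max_j|G_j|\le u\big)\Big|\to0.$$

*The same holds in probability, conditionally on the data, with $\zeta_t\varepsilon_t$ in place of $\varepsilon_t$.*

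### 2.3 Null Distribution of the QLR Statistic

We may replace $\Delta\setminus\{0\}$ by a countable dense subset. Let $\Theta$ consist of the triples $\theta=(s,h,d)$ with $s=\pm1$, $h>0$, and $hd$ in this subset. Put

$$\psi_\theta(x):=sf_h(d'x),\qquad G(\theta):=sG(h,d),\qquad G^\circ(\theta):=\frac{h+s(R+1)}{2R+1}\,N.$$

Then $\omega=E\bar G$ and $\omega^\circ\le1$. This choice of $G^\circ$ means that we need no identification condition on $h$.

We next truncate the units. Let $\ell:=\log n$ and $L:=\ell^4$. Let $\chi(z):=\chi_0(z/L)$, where $\chi_0$ is smooth and even, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\psi^L_\theta(x):=\chi(d'x)\psi_\theta(x)$.

Let $o_h$ be the family that Lemma 1 assigns to the odd part of $\Psi$, with $o_h:=0$ if that part is linear. Let $\mathcal F$ be the class of functions

$$x\mapsto(v_0+v_1'x)\,\phi_h(d'x),\qquad|(v_0,v_1)|\le1,\quad|d|\le1,\quad h\in[0,R],$$

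where $\phi_h$ is one of $1$, $\chi f_h$, $\chi\,\partial_hf_h$, $\partial_z(\chi f_h)$, and $\chi o_h$.

**Lemma 2.** *Given A1 and A2,*

(i) *$\psi^L_\theta\in\mathcal F$, and $\psi^L_\theta-\psi^L_{\tilde\theta}$ is an integral of members of $\mathcal F$ against a measure of mass at most $C\rho(\theta,\tilde\theta)$;*

(ii) *the kernel $\Sigma^L:=(E\psi^L_\theta\psi^L_{\tilde\theta})$ satisfies $\|\Sigma^L-\Sigma\|_\rho\le C/n$, and $|E[Z_t\psi_\theta^L(X_t)]|\le C/n$;*

(iii) *$\min_\pm|d\pm\tilde d|^2\le\Sigma[\theta,\tilde\theta]$, and $\omega\le C\sqrt k$.*

**Lemma 3.** *Given A1 and A2, for each nonrandom $I\subset\{1,\dots,n\}$,*

(i) $E\sup_{g\in\mathcal F}\sum_{t\in I}g(X_t)^4\le C(|I|+L^Ck^{5/2})$;

(ii) $E\sup_{g,\tilde g\in\mathcal F}\big|\sum_{t\in I}\{g\tilde g(X_t)-Eg\tilde g\}\big|\le C(\sqrt{k|I|}+L^Ck^{7/4})$.

Truncation is not uniformly harmless, because the network can aim its unit at individual observations. Let $\nu(d):=\#\{t:|d'X_t|>L\}$. We will see that this gains at most $\ell^3\nu(d)$ in the statistic. The next lemma shows that it costs at least as much.

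**Lemma 4.** *Given A1 and A2, let $G$ be independent of the predictors. With probability tending to one, $\nu(d)\le k$ for all unit vectors $d$, and $G(\theta)^2+\ell^3\nu(d)\le\bar G^2$ for all $\theta\in\Theta$.*

We can now state the main result. Here $\mathbb P^*$ denotes probability given the data.

**Theorem 2.** *Given A1, A2, and $\mathcal H_0$, if $k^3/n\to0$, then*

(i) $\sup_x|\mathbb P(QLR_n\le x)-\mathbb P(\bar G^2\le x)|\to0$;

(ii) *$\sup_x|\mathbb P^*(QLR_n^*\le x)-\mathbb P(\bar G^2\le x)|\to0$ in probability;*

(iii) *$\mathbb P(QLR_n>c^*_\alpha)\to\alpha$ for each $\alpha\in(0,1)$.*

## 3 Two Sets of Weights

### 3.1 A Ball

For fixed $h$, the covariance (1) is $\xi_h(d'\tilde d)$, where $\xi_h(x):=\sum_{j\ge2}a_j(h)^2x^j$. Hence $\sqrt k\,G(h,\cdot)$ is the Hamiltonian of a spherical mixed spin glass. Define

$$\mathcal E(\xi):=\frac12\inf_y\int_0^1\Big\{\xi''(x)y(x)+\frac1{y(x)}\Big\}dx,$$

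where the infimum is over continuous, nonnegative, nonincreasing, concave functions $y$. For a polynomial $\xi$ of this form, the expected maximum over the unit sphere of the process with covariance $\xi(d'\tilde d)$ is $\{\mathcal E(\xi)+o(1)\}\sqrt k$ (Jagannath and Tobasco (2017); see also Chen and Sen (2017)).

**Corollary 2.** *Given A1, A2, and $\mathcal H_0$, let $\Delta=\{\delta:\delta'V\delta\le R^2\}$, $k\to\infty$, and $k^3/n\to0$. Then $QLR_n/k$ and $c^*_\alpha/k$ both converge in probability to $\sup_{0\le h\le R}\mathcal E(\xi_h)^2$.*

If $c_2\ne0$, the type 2 null has $\xi_0(x)=x^2$ and contributes $\mathcal E(\xi_0)^2=2$. Since $\xi_h(x)\le x^2$, Slepian's inequality shows that no other distance contributes less.

### 3.2 A Grid

In practice the supremum is computed over a grid, as in CIW's experiments. Theorem 2 covers every grid. To show that its condition is needed, we impose the following.

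**Assumption A3 (Skewness):** *The $X_t$ are independent, $\kappa_3:=EU_t^3\ne0$, and $\mu_3:=Ef_h(N)^3\ne0$ for some $h\in(0,R]$.*

CIW's condition $c_2\ne0$ implies the last requirement, since then $Ef_0(N)^3=\pm2\sqrt2$.

**Theorem 3.** *Given A1 to A3 and $\mathcal H_0$, let $k=o(n^{2/3})$.*

(i) *If $\liminf k^3/n>0$, there are finite sets $\Delta$ such that $\liminf\mathbb P(QLR_n>c_\alpha^*)>\alpha$ for all sufficiently small $\alpha$.*

(ii) *If $k^3/n\to\infty$, then for each $\alpha\in(0,1)$ there are finite sets $\Delta$ such that $\mathbb P(QLR_n>c_\alpha^*)\to1$.*

The cause is Cramér's skewness correction to Gaussian tails. Fan, Hall, and Yao (2007) and Fang and Koike (2021) use the same mechanism for multiple $t$-tests and for maxima of independent coordinates, respectively. Combining Theorems 2 and 3 along subsequences gives the threshold.

**Corollary 3.** *Given A1 to A3, $\mathcal H_0$, and $k=o(n^{2/3})$, the bootstrap QLR test has asymptotic size $\alpha$ for every $\alpha$ and every sequence $\Delta$ if and only if $k^3/n\to0$.*

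## 4 Conclusion

With the weighted bootstrap, the ANN test accommodates $o(n^{1/3})$ predictors, and in general no more. Within this range the type 2 null needs no separate treatment, whatever the order at which the activation first departs from linearity.

Our ANN results assume exogenous Gaussian predictors and IID errors. The parallel embedding does not apply to autoregressions. We have proved failure for grids, but not for the ball. We have also not determined whether symmetric errors or an odd activation, for which the skewness correction vanishes, allow more predictors.

## Appendix: Proofs

Besides the inequalities of Bernstein, Berry–Esseen, Dudley, and Sudakov–Fernique, we use four published facts. Below, $\gamma$ is a standard Gaussian vector of the appropriate dimension, $\mathsf w(A):=E\sup_{d\in A}|d'\gamma|$, and $X_I$ has rows $X_t'$, $t\in I$.

**F1.** If $A$ lies in the unit ball of $\mathbb R^k$ and $\|\cdot\|\le\Lambda|\cdot|$ is a norm on $\mathbb R^I$, then $E\sup_{d\in A}\|X_Id\|\le\sqrt{C_0}\{E\|\gamma\|+\Lambda\mathsf w(A)\}$. For IID rows this is Chevet's inequality (Gordon (1985)). The general case follows from A1(i) by Jensen's inequality. As for any Gaussian seminorm, the $j$th moment of this supremum is at most $C_j$ times the $j$th power of its mean.

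**F2.** If $X$ is a centered Gaussian vector, $\tilde X$ is an independent copy, and $\Phi$ is a smooth map into a normed space, then $E\|\Phi(X)-E\Phi(X)\|\le(\pi/2)E\|\nabla\Phi(X)\tilde X\|$ (Pisier (1986)).

**F3.** If the increments of a process $Y$ have sub-Gaussian norms at most $C$ times the $L^2$ norms of the increments of a centered Gaussian process $G$, then $E\sup_\theta|Y_\theta-Y_{\theta_0}|\le C'E\sup G$ (Talagrand (1987)).

**F4.** For a centered Gaussian process with unit variances, $\sup_u\mathbb P(|\sup|G|-u|\le\eta)\le4\eta(E\sup|G|+1)$ (Chernozhukov, Chetverikov, and Kato (2014)).

**Proof of Lemma 1:** By Taylor's formula,

$$h^{-m}\{\Psi(hz)-c_0-c_1hz\}=\frac{z^m}{(m-1)!}\int_0^1(1-x)^{m-1}\Psi^{(m)}(xhz)\,dx.$$

The right side is smooth on $[0,R]\times\mathbb R$ with polynomially bounded derivatives, and so is its residual on $(1,z)$. The residual is nonzero for $h>0$ because $\Psi$ is not affine. At $h=0$ the right side is $c_mz^m/m!$, whose residual is also nonzero. The norm of the residual is therefore smooth and bounded away from zero, and dividing by it gives $f_h$.

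This identifies $f_0$, up to sign, as the normalized residual of $z^m$ on $(1,z)$. For $m=2,3$ that is the normalized Hermite polynomial. For $m\ge4$ the last sentence of the lemma is to be read as referring to this residual, which also has lower-order Hermite terms. Only the case $m=2$ is used in the paper. ■

**Proof of Theorem 1:** Take a smooth nondecreasing $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[\eta,\infty)$, $\varphi'\le C/\eta$, and $|\varphi''|\le C/\eta^2$. It suffices to bound $|E\varphi(\sup(S+a))-E\varphi(\sup(G+a))|$ by the stated error. By monotone approximation we may assume that $\Theta$ and all the $a_i$ are finite.

(a) *The martingale.* Let $e_s$ be the integrand of $\mathcal D$. Run the martingale $W_s:=\sum_tB_t(s\wedge\tau_t)v_t$ until $\int_0^se$ reaches $D$. After that time, continue it with independent Gaussian increments of covariance rate $q(s)\Sigma$, and redefine $e_s:=0$. Then $W$ is bounded in $L^2$, and $W_\infty=S$ on $\{\mathcal D<D\}$. Its covariance rate is $q(s)\Sigma+E_s$, where

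$$\|E_s\|_\rho\le e_s,\qquad\int_0^\infty e\le D,\qquad\int_0^\infty q=1.$$

(b) *The sign.* Let $F(x):=b^{-1}\log\sum_i\exp(bx_i)$ for $b>0$, so that $\pi:=\nabla F$ is a probability vector. For symmetric $K$,

$$\sum_{i,j}K_{ij}\partial_{ij}(\varphi\circ F)=\varphi''(F)\,\pi'K\pi+\frac b2\varphi'(F)\sum_{i,j}\pi_i\pi_jK[i,j].$$

For $A,A^\circ\ge0$, define

$$H(x,A,A^\circ):=E\,\varphi\big(F(x+a+\sqrt A\,G+\sqrt{A^\circ}\,G^\circ)\big),$$

with $G$ and $G^\circ$ independent. Write $\mathcal L_KH:=\frac12\sum K_{ij}\partial_{ij}H$. Since $\varphi'\ge0$,

$$K[i,j]\ge0\ \text{for all }i,j\quad\Longrightarrow\quad\mathcal L_KH\ge-C\eta^{-2}\max_{i,j}|K_{ij}|.\tag{2}$$

This bound does not involve $b$. Also $\partial_AH=\mathcal L_\Sigma H$ and $\partial_{A^\circ}H=\mathcal L_{\Sigma^\circ}H$. So if $A_s,A_s^\circ\ge0$ are adapted and absolutely continuous, Itô's formula shows that $H(W_s,A_s,A_s^\circ)$ is a martingale plus $\int_0^s\mathcal L_{K_u}H\,du$, where

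$$K_s:=E_s+\{q(s)+\dot A_s\}\Sigma+\dot A_s^\circ\Sigma^\circ.$$

(c) *A fast clock.* Take $A_s:=1+D-\int_0^s(q+e)$ and $A_s^\circ:=D-\int_0^se$. Then $K_s=E_s-e_s(\Sigma+\Sigma^\circ)$ has nonpositive increments and entries bounded by $3e_s$. Applying (2) to $-K_s$ gives

$$EH(W_\infty,A_\infty,A_\infty^\circ)\le H(0,1+D,D)+CD/\eta^2.$$

Here $A_\infty=A_\infty^\circ\in[0,D]$. Applying (2) to $\Sigma+\Sigma^\circ$ gives $H(x,0,0)\le H(x,A,A)+CA/\eta^2$. As $F$ is 1-Lipschitz in the supremum norm, it follows that

$$EH(W_\infty,0,0)\le H(0,1,0)+CD/\eta^2+C(D\omega+\sqrt D\,\omega^\circ)/\eta.$$

(d) *A slow clock.* Take $A_s^\circ:=\int_0^se$. Take $A_s:=1-D-\int_0^s(q-e)$ until the time $s_0\le\infty$ at which it first reaches zero, and $A_s:=0$ afterwards. Since $\int e\le D$, we have $A_\infty=0$ and $\int_{s_0}^\infty q\le D$.

Before $s_0$, $K_s=E_s+e_s(\Sigma+\Sigma^\circ)$ has nonnegative increments and entries bounded by $3e_s$. After $s_0$, $K_s$ is the covariance rate of $W$ plus $e_s\Sigma^\circ$. It is then positive semidefinite, with entries bounded by $q(s)+2e_s$. Thus (2) gives

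$$EH(W_\infty,0,A_\infty^\circ)\ge H(0,1-D,0)-CD/\eta^2.$$

By the Lipschitz property,

$$EH(W_\infty,0,0)\ge H(0,1,0)-CD/\eta^2-C(D\omega+\sqrt D\,\omega^\circ)/\eta.$$

Now let $b\to\infty$ in (c) and (d), and replace $W_\infty$ by $S$ at the cost of $\mathbb P(\mathcal D\ge D)$. ■

The following supplementary lemma bounds $\mathcal D$.

**Lemma A1:** *Let $K_1,\dots,K_n$ be random kernels with common mean $\bar K$. Suppose that, for some norm, $\|\bar K\|\le C$ and $E\|\sum_{t\in I}(K_t-\bar K)\|\le b_1\sqrt{|I|}+b_2$ for every nonrandom $I$. Let the $\tau_t\ge0$ be IID with mean one and independent of the kernels, and put $q(s):=\mathbb P(\tau_t>s)$. Then*

$$E\int_0^\infty\Big\|\frac1n\sum_{t:\tau_t>s}K_t-q(s)\bar K\Big\|ds\le\frac{b_1+C}{\sqrt n}\int_0^\infty\sqrt{q(s)}\,ds+\frac{b_2}nE\max_t\tau_t.$$

*The right side also bounds $E\|n^{-1}\sum_t\tau_tK_t-\bar K\|$.*

**Proof of Lemma A1:** Condition on $I_s:=\{t:\tau_t>s\}$. This set is empty for $s\ge\max\tau_t$, and both $E\sqrt{|I_s|}$ and $E\big||I_s|-nq(s)\big|$ are at most $\sqrt{nq(s)}$. The last claim follows from $\tau_t=\int_0^\infty1\{\tau_t>s\}ds$. ■

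**Proof of Corollary 1:** Let $\Theta$ index the functions $\pm g_j$, and take $G^\circ=0$. Let $K_t$ be the kernel of their products at $X_t$. By Bernstein's inequality, Lemma A1 applies to $\|\cdot\|_\rho$ with $b_1=C\sqrt{\log2p}$ and $b_2=C\log2p$.

For the original sum, let the $\tau_t$ be the Skorokhod times. For the bootstrap, use the last claim of the lemma with $\tau_t=\varepsilon_t^2$. In both cases $E\tau_t^3\le C$, so

$$E\mathcal D\le C\sqrt{(\log2p)/n}+Cn^{-2/3}\log2p=o(1/\log2p).$$

Choose $E\mathcal D\ll D\ll\eta^2\ll1/\log2p$. Since $\omega\le C\sqrt{\log2p}$, the result follows from Theorem 1, applied conditionally, and F4. ■

**Proof of Lemma 2:** The covariance (1) is at most $(d'\tilde d)^2$ in absolute value. Hence $\Sigma[\theta,\tilde\theta]\ge2-2|d'\tilde d|=\min_\pm|d\pm\tilde d|^2$. By Lemma 1, $(h,d)\mapsto f_h(d'X_t)$ is Lipschitz in $L^2$, so Dudley's inequality gives $\omega\le C\sqrt k$. This proves (iii).

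For (i), if $s\ne\tilde s$, then $\rho(\theta,\tilde\theta)\ge1/2$ and the claim is immediate. Suppose that $s=\tilde s$, and choose $d^*=\pm\tilde d$ with $d'd^*\ge0$. Then $|h-\tilde h|+|d-d^*|\le C\rho$. The difference $(\chi f_h)(d'x)-(\chi f_{\tilde h})(d^{*\prime}x)$ is the average, over points $(h_1,d_1)$ of the segment joining the two parameters, of

$$(h-\tilde h)(\chi\,\partial_hf_{h_1})(d_1'x)+(d-d^*)'x\;\partial_z(\chi f_{h_1})(d_1'x).$$

This has the required form. If $d^*=-\tilde d$, one more term remains. We have $f_{\tilde h}(z)-f_{\tilde h}(-z)=\kappa\,o_{\tilde h}(z)$ for a scalar $\kappa$, taken to be zero if $o_{\tilde h}=0$. By the triangle inequality and the Lipschitz property,

$$|\kappa|=\|f_{\tilde h}(d^{*\prime}X_t)-f_{\tilde h}(\tilde d'X_t)\|_{L^2}\le C\rho.$$

The remaining term is $\kappa(\chi o_{\tilde h})(d^{*\prime}x)$, which proves (i).

For (ii), repeat the argument with $1-\chi$ in place of $\chi$. The resulting functions are polynomially bounded and vanish unless a normal variable of variance at most one exceeds $L$ in absolute value. So $\psi_\theta-\psi_\theta^L$ has $L^2$ norm at most $C/n$, and its increments have norm at most $C\rho/n$. Both claims follow, since $E[Z_t\psi_\theta(X_t)]=0$. ■

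**Proof of Lemma 3:** Choose $b$ such that each family $\phi_h(z)$ and its derivatives up to order two are bounded by $C\{(1+|z|)\wedge L\}^b$. For nonempty $I$, define

$$\Xi:=\sup_{|d|\le1}\sum_{t\in I}y_t^5(y_t\wedge L)^{4b},\qquad y_t:=1+|d'X_t|.$$

With $j:=5+4b$, apply F1 to the norm

$$\|x\|:=\inf_{x=x^{(1)}+x^{(2)}}\big\{k^{-1/2}|x^{(1)}|+|I|^{-1/j}\|x^{(2)}\|_{\ell^j}\big\}.$$

It shows that $\Lambda_0:=\sup_{|d|\le1}\|X_Id\|$ has bounded moments of every order. Decompose $X_Id$ optimally. The $t$th summand of $\Xi$ is at most $C(1+L^{4b}|x^{(1)}_t|^5+|x_t^{(2)}|^j)$. Therefore $\Xi\le C(|I|+L^{4b}k^{5/2}\Lambda_0^5+|I|\Lambda_0^j)$, and

$$E\Xi\le C(|I|+L^{4b}k^{5/2}).\tag{3}$$

Consider a product of at most five factors $|v'Z_t|$, with $|v|\le C$, and at most four factors of type $\phi$. Bound every factor in terms of the largest of the linear forms involved. This shows that the sum of such a product over $t\in I$ is at most $C\Xi$, which proves (i).

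For (ii), fix the two families $\phi$. Then $g\tilde g$ is indexed by a parameter $\vartheta$ in a convex subset of $\mathbb R^{4k+4}$ of bounded diameter. Put $a_t(\vartheta):=\nabla_x(g\tilde g)(X_t)$. By F2, it suffices to bound $E\sup_\vartheta|\sum_{t\in I}a_t(\vartheta)'\tilde X_t|$.

Each term of $a_t$ is a bounded vector times at most two linear forms and two factors of type $\phi$. The derivative $\dot a_t$ in a unit direction of $\vartheta$ has the same structure, with at most three linear forms. Along the segment $\vartheta_x$ from $\vartheta_0$ to $\vartheta_1$,

$$\sum_t|a_t(\vartheta_1)-a_t(\vartheta_0)|^2\le|\vartheta_1-\vartheta_0|\int_0^1\sum_t\{|a_t(\vartheta_1)|+|a_t(\vartheta_0)|\}|\dot a_t(\vartheta_x)|\,dx\le C\Xi\,|\vartheta_1-\vartheta_0|.$$

Given $X$, the process $\sum_ta_t(\vartheta)'\tilde X_t$ is Gaussian and vanishes when $g=0$. By A1(i), its increments have variance at most $C\Xi|\vartheta_1-\vartheta_0|$. Dudley's inequality bounds its expected supremum by $C\sqrt{k\Xi}$, and (3) completes the proof. ■

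**Proof of Lemma 4:** Apply F1 to the Euclidean norm of the $j$ largest absolute coordinates, and use Markov's inequality. For any nonrandom set $A$ of unit vectors,

$$\mathbb P\{\nu(d)\ge j\text{ for some }d\in A\}\le C\,\frac{\mathsf w(A)+\sqrt{j\ell}}{L\sqrt j}.\tag{4}$$

Taking $j=k$ and the whole sphere proves the first claim.

Next we show that the near-maximizers of $G$ form a narrow set, by a perturbation argument like that of Ding, Eldan, and Zhai (2015). For $x>0$, let $\Theta_x:=\{\theta:G(\theta)\ge\bar G-x\}$, and let $A_x$ be its set of directions. If $\tilde G$ is an independent copy of $G$, then for every $\epsilon>0$,

$$\omega\sqrt{1+\epsilon^2}=E\sup(G+\epsilon\tilde G)\ge\omega-x+\epsilon E\sup_{\Theta_x}\tilde G.$$

Optimizing over $\epsilon$ gives $E\sup_{\Theta_x}\tilde G\le\sqrt{2x\omega}$. By Lemma 2(iii), F3 applies to the process $|d'\gamma|$ on $\Theta_x$, given $G$. Hence $E\mathsf w(A_x)\le C(1+\sqrt{x\omega})$.

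The event $\bar G\ge\omega/\ell$ has probability tending to one. If $\omega\le\sqrt\ell$, this follows by considering a single coordinate of $G$. Otherwise it follows from $\mathrm{var}(\bar G)\le1$.

On this event, suppose that $\theta$ violates the second claim. Then $j\le\nu(d)<2j$ for some power of two $j$, and

$$\bar G-|G(\theta)|\le2j\ell^3/\bar G\le x_j:=2j\ell^4/\omega.$$

So $d\in A_{x_j}$. Since $E\mathsf w(A_{x_j})\le C\ell^2\sqrt j$, applying (4) given $G$ bounds the probability that such a $d$ exists by $C\ell^2/L=C/\ell^2$. There are $O(\ell)$ values of $j$. ■

**Proof of Theorem 2:** We treat two cases together. In case 1, $(w,\varepsilon)=(\iota,U)$ and $\mathbb P'$ is probability given the predictors. In case 2, $(w,\varepsilon)=(\hat U,\zeta)$ and $\mathbb P'=\mathbb P^*$. Put

$$T_\theta:=T(\psi_\theta;w,\varepsilon),\qquad T_\theta^L:=T(\psi_\theta^L;w,\varepsilon),\qquad S(\theta):=n^{-1/2}\sum_t\varepsilon_tw_t\psi_\theta^L(X_t).$$

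Since $M_w$ removes affine functions, $T_\theta=T(\Psi_{hd};w,\varepsilon)$. Let $r:=\sqrt{k/n}$. The hypothesis says that $r=o(1/k)$, so we can choose $D$ and $\eta$ with

$$r\ll D\ll\eta^2\ll1/k.$$

Note that $r\sqrt k=o(\eta)$.

(a) *Second moments.* We claim that in both cases

$$\sup_{g,\tilde g\in\mathcal F}\Big|\frac1n\sum_tw_t^2g\tilde g(X_t)-Eg\tilde g\Big|=O_{\mathbb P}(r)\qquad\text{and}\qquad\mathcal D=O_{\mathbb P}(r).\tag{5}$$

Apply Lemma A1 to the kernels $g(X_t)\tilde g(X_t)$ on $\mathcal F\times\mathcal F$, with the supremum norm and the bound in Lemma 3(ii). If $\tau_t$ has all moments, then $E\max\tau_t=O(n^{1/24})$, and the resulting bound is

$$O(r+L^Ck^{7/4}n^{-23/24})=O(r).$$

By Lemma 2(i) and bilinearity, a bound on $\mathcal F\times\mathcal F$ implies a bound of the same order for $\|\cdot\|_\rho$, with $\Sigma^L$ in place of $\Sigma$. Lemma 2(ii) lets us replace $\Sigma^L$ by $\Sigma$. Taking first $\tau_t=1$ and then the Skorokhod times of the $U_t$ proves (5) in case 1.

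In particular, $Z'Z/n$ converges to the identity in operator norm. Since $\max|Z_t|^2=O_{\mathbb P}(k+\ell)$ and $|\hat U-U|=|P_\iota U|=O_{\mathbb P}(\sqrt k)$, we obtain $\max|\hat U_t-U_t|=o_{\mathbb P}(1)$.

For case 2, taking $\tau_t=U_t^2$ gives the first part of (5) with $w=U$. Integrating Lemma 3(i) over the sets $\{t:1+U_t^2>s\}$ gives $\sup_g\sum_t(1+U_t^2)g(X_t)^4=O_{\mathbb P}(n)$. Thus, uniformly in $g$ and $\tilde g$,

$$\Big|\sum_t(\hat U_t^2-U_t^2)g\tilde g(X_t)\Big|\le|\hat U-U|\Big\{\sum_t(\hat U_t+U_t)^2g^2\tilde g^2(X_t)\Big\}^{1/2}=O_{\mathbb P}(\sqrt{kn}).$$

This proves the first part of (5) in case 2. The second part follows from it, as the Skorokhod times of the $\zeta_t$ equal one.

By (5) and Lemma 2(iii), Theorem 1 holds under $\mathbb P'$ with an error that is $o_{\mathbb P}(1)$, uniformly over all offsets $a$. In particular, the offsets may depend on the predictors. Constant offsets show that $\sup|S|=O_{\mathbb P}(\sqrt k)$.

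(b) *The projection and the denominator.* By (5) and Lemma 2(ii), uniformly in $\theta$,

$$|w\psi_\theta^L|^2=n\{1+O_{\mathbb P}(r)\},\qquad|P_w(w\psi_\theta^L)|=O_{\mathbb P}(r\sqrt n).$$

Also $|P_w\varepsilon|=O_{\mathbb P}(\sqrt k)$. Hence

$$\sup_\theta\Big|\sqrt{T_\theta^L}-|S(\theta)|\Big|=O_{\mathbb P}(r\sqrt k)=o_{\mathbb P}(\eta).\tag{6}$$

(c) *The truncation.* If $\nu(d)=0$, then $T_\theta=T_\theta^L$. We show that, with probability tending to one,

$$T_\theta\le T_\theta^L+\ell^3\nu(d)\quad\text{for all }\theta.\tag{7}$$

Let $J:=\{t:|d'X_t|>L\}$, so that $|J|=\nu(d)\le k$ by Lemma 4. Let $Q$ be the projection onto the span of the columns of $M_w$ indexed by $J$. Let $y$ be the unit vector along $M_w(w\psi_\theta^L)$.

The vector $M_w(w\psi_\theta)$ lies in the span of $y$ and the range of $Q$. The Gram matrix of $y$ and an orthonormal basis of that range has smallest eigenvalue $1-|Qy|$. Therefore

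$$T_\theta\le\frac{T_\theta^L+|Q\varepsilon|^2}{1-|Qy|}.$$

Both $\max|w_t|$ and $\max|\varepsilon_t|$ are $O_{\mathbb P}(\ell)$, and the diagonal entries of $P_w$ are uniformly $O_{\mathbb P}(k\ell^3/n)$. The block $(P_w)_{JJ}$ thus has trace $o_{\mathbb P}(1)$. With probability tending to one, it follows that $|Qx|^2\le2\sum_{t\in J}(M_wx)_t^2$ for every $x$ and every $d$.

The same bound on the diagonal, together with (b), gives $\max_t|(M_w\varepsilon)_t|=O_{\mathbb P}(\ell)$ and $\max_t|y_t|=O_{\mathbb P}(L^C/\sqrt n)$. So, uniformly in $\theta$,

$$|Q\varepsilon|^2\le\nu(d)\,O_{\mathbb P}(\ell^2),\qquad|Qy|\le\sqrt{\nu(d)}\,O_{\mathbb P}(L^C/\sqrt n).$$

Since $\sup T_\theta^L=O_{\mathbb P}(k)$ and $kL^C/\sqrt n\to0$, (7) follows.

(d) *The comparison.* Take $G$ independent of the data. The errors below are uniform in $u\ge0$. Use (6) and Theorem 1, with offset $-\infty$ wherever $\nu(d)>0$. This gives

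$$\mathbb P'(\sup T_\theta\le u^2)\le\mathbb P'\{|G(\theta)|\le u+2\eta\text{ whenever }\nu(d)=0\}+o_{\mathbb P}(1).$$

On the event in Lemma 4, the supremum of $|G|$ over $\{\nu(d)=0\}$ is $\bar G$. The right side is therefore $\mathbb P(\bar G\le u+2\eta)+o_{\mathbb P}(1)$.

For the other direction, put $u_\theta:=\{u^2-\ell^3\nu(d)\}_+^{1/2}$. By (6), (7), and Theorem 1,

$$\begin{aligned}\mathbb P'(\sup T_\theta\le u^2)&\ge\mathbb P'\{|S(\theta)|+\eta\le u_\theta\text{ for all }\theta\}-o_{\mathbb P}(1)\\&\ge\mathbb P'\{|G(\theta)|+2\eta\le u_\theta\text{ for all }\theta\}-o_{\mathbb P}(1).\end{aligned}$$

On the event in Lemma 4, $(|G(\theta)|+2\eta)^2+\ell^3\nu(d)\le(\bar G+2\eta)^2$ for all $\theta$. The last probability is therefore at least $\mathbb P(\bar G\le u-2\eta)-o_{\mathbb P}(1)$.

By F4, the shifts by $2\eta$ are negligible, since $\eta\sqrt k\to0$. Case 2 now gives (ii). In case 1, $\hat\sigma^2=1+O_{\mathbb P}(r)$, so dividing by $\hat\sigma^2$ changes the square root of the statistic by $o_{\mathbb P}(\eta)$. This gives (i). Finally, (iii) follows from (i) and (ii), because $\bar G$ has a continuous distribution by F4. ■

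**Proof of Corollary 2:** By Theorem 2 and $\mathrm{var}(\bar G)\le1$, it suffices to find the limit of $\bar G/\sqrt k$.

Fix $h$, and write $\xi_h=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(1)}$ collects the terms of degree at most $j$. Since $\xi_h'(1)=Ef_h'(N)^2<\infty$, we have $\epsilon_j:=\xi^{(2)\prime}(1)\to0$ as $j\to\infty$. The process corresponding to $\xi^{(2)}$ has increments of variance at most $\epsilon_j|d-\tilde d|^2$. By the Sudakov–Fernique inequality, its expected maximum is at most $\sqrt{k\epsilon_j}$.

Every admissible $y$ satisfies $(1-x)y(0)\le y(x)\le y(0)$. Thus

$$\int\xi^{(2)\prime\prime}y\le\epsilon_jy(0)\le\frac{\epsilon_j}{\xi^{(1)}(1)}\int\xi^{(1)\prime\prime}y,$$

and so $\mathcal E(\xi^{(1)})\to\mathcal E(\xi_h)$. The formula for polynomials and Gaussian concentration now give $k^{-1/2}\max_d|G(h,d)|\to\mathcal E(\xi_h)$ in probability.

By Lemma 1 and Dudley's inequality, $E\sup_{h,d}|\partial_hG|\le C\sqrt k$. The convergence is therefore uniform in $h$. ■

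Theorem 3 requires a Cramér-type estimate.

**Lemma A2:** *Given A1(ii), let $v$ be a nonrandom matrix with $n$ rows $v_t'$ and one or two unit columns, whose inner product is at most $1/2$ in absolute value. Suppose that $\max|v_t|=O(n^{-1/3})$, $\sum|v_t|^3=O(n^{-1/2})$, and $u\asymp n^{1/6}$. Put $\Omega:=v'v$ and $z:=u\Omega^{-1}\iota$, and let $\phi_\Omega$ be the $N(0,\Omega)$ density. Then, uniformly,*

$$\mathbb P(v'U>u\iota)=\{1+o(1)\}\frac{\phi_\Omega(0)}{\prod_iz_i}\exp\Big\{-\frac12z'\Omega z+\frac{\kappa_3}6\sum_t(z'v_t)^3\Big\}.$$

**Proof of Lemma A2:** Let $W:=v'U$ and $\Lambda:=\log E\exp(z'W)$, and let $\mathbb P_z$ be the law tilted by $\exp(z'W-\Lambda)$. Since $\max|z'v_t|\to0$ and $\sum|z'v_t|^3=O(1)$,

$$\Lambda=\frac12z'\Omega z+\frac{\kappa_3}6\sum_t(z'v_t)^3+o(1).$$

Under $\mathbb P_z$ the $U_t$ remain independent, and $W$ has mean $u\iota+o(1)$ and covariance $\Omega+o(1)$. Moreover,

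$$\mathbb P(W>u\iota)=e^{\Lambda-z'\Omega z}\int_{y>0}\Big(\prod_iz_i\Big)e^{-z'y}\,\mathbb P_z(u\iota<W\le u\iota+y)\,dy.$$

By the Berry–Esseen theorem in one or two dimensions, the integral equals $\{1+o(1)\}\phi_\Omega(0)/\prod z_i+O(n^{-1/2})$. The last term is negligible, because $\prod z_i=O(n^{1/3})$. ■

**Proof of Theorem 3:** Fix $h$ as in A3. Fix $a>0$ such that $p:=\lceil\exp(an^{1/3})\rceil$ eventually satisfies $\log p\le k/40$. Under (ii), any $a$ will do. Constants below may depend on $a$.

(a) *The grid.* Draw $d_1,\dots,d_p$ independently and uniformly from the sphere, and put $x_{ij}:=d_i'd_j$. For $i\ne j$,

$$\mathbb P(|x_{ij}|>1/2)\le2e^{-k/8},\qquad E\exp(bx_{ij}^2)\le(1-2b/k)^{-1/2}\quad(0\le b<k/2).$$

By the union bound and Markov's inequality, for large $n$ we can fix directions such that

$$\max_{i\ne j}|x_{ij}|\le\frac12,\qquad\frac1{p^2}\sum_{i\ne j}\{\exp(5x_{ij}^2\log p)-1\}\le\frac{20\log p}k.\tag{8}$$

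Let $\Delta:=\{hd_1,\dots,hd_p\}$.

(b) *The design.* Put $F_j:=(f_h(d_j'X_t))_{t\le n}$ and $v_j:=M_\iota F_j/|M_\iota F_j|$, so that $QLR_n=\max_j(v_j'U)^2/\hat\sigma^2$. By A2, $f_h$ is Lipschitz. With probability tending to one, the following bounds hold uniformly in the indices:

$$\max_t|F_{jt}|=O(n^{1/6}),\qquad F_i'F_j/n-\xi_h(x_{ij})=O(n^{-1/3}),\qquad|P_\iota F_j|^2=O(k).$$

The first is a Gaussian tail bound. The others follow from Bernstein's inequality and the union bound, with a net of the unit sphere in $\mathbb R^{k+1}$ for the third.

The sample means of $F_{it}^2F_{jt}$ and $|F_{jt}|^3$ also approach their expectations uniformly. Indeed, after truncation at $Cn^{1/2}$, Bernstein's inequality bounds the probability of any fixed deviation by $\exp(-cn^{1/2})=o(p^{-2})$. Finally, the diagonal of $P_\iota$ is $O(k/n)$, so the entries of $P_\iota F_j$ are $O(k/\sqrt n)=o(n^{1/6})$.

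It follows that every $\pm v_j$, and every pair $(\pm v_i,\pm v_j)$ with $i\neq j$, satisfies the conditions of Lemma A2. Moreover,

$$\sqrt n\sum_tv_{it}^2v_{jt}=E[F_{it}^2F_{jt}]+o(1),\qquad v_i'v_j=\xi_h(x_{ij})+O(n^{-1/3}).\tag{9}$$

The last error is $o(n^{-1/3})$ for all but $o(p^2)$ pairs. This is because $E|F_i'F_j/n-\xi_h(x_{ij})|=O(n^{-1/2})$ and $k/n=o(n^{-1/3})$. We now condition on such a design.

(c) *Exceedances.* Given the data, each term of $QLR_n^*$ is $\chi^2_1$ or zero. By the union bound, $c_\alpha^*\le u_\alpha^2$, where $2p\,\mathbb P(N>u_\alpha)=\alpha$. Fix $\alpha'<\alpha$ and put $u:=u_{\alpha'}$. Then $u^2\sim2an^{1/3}$ and $u^2-u_\alpha^2\to2\log(\alpha/\alpha')>0$.

Let $\mathcal N$ count the events $\{\pm v_j'U>u\}$ that occur. Since $\hat\sigma^2\le1+O_{\mathbb P}(n^{-1/2})$, the test rejects with probability at least $\mathbb P(\mathcal N\ge1)-o(1)$. By Lemma A2 and (9),

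$$E\mathcal N\to\alpha'\cosh\varsigma,\qquad\varsigma:=\kappa_3\mu_3(2a)^{3/2}/6\ne0.$$

The two events with the same $j$ are disjoint. Consider two events with $i\ne j$, and let $\varrho:=\pm v_i'v_j$ be their correlation. In Lemma A2, $z_1=z_2=u/(1+\varrho)$ and $z'\Omega z/2=u^2/(1+\varrho)$. The ratio of their joint probability to the product of their probabilities is therefore at most

$$C\exp(u^2|\varrho|)\le C'\exp(u^2x_{ij}^2).\tag{10}$$

By (8), $\limsup E[\mathcal N(\mathcal N-1)]\le C\alpha^2$, with $C$ independent of $\alpha$. Bonferroni's inequality, followed by $\alpha'\uparrow\alpha$, gives

$$\liminf\mathbb P(QLR_n>c_\alpha^*)\ge\alpha\cosh\varsigma-C\alpha^2.$$

This exceeds $\alpha$ when $\alpha$ is small, which proves (i).

Under (ii), the last bound in (8) tends to zero. For all but $o(p^2)$ pairs we then have $u^2x_{ij}^2\to0$, and hence $u^2\varrho\to0$ and $E[F_{it}^2F_{jt}]\to0$. For these pairs, Lemma A2 shows that the ratio tends to one. The remaining pairs contribute $o(1)$ to $E[\mathcal N(\mathcal N-1)]$, by (8), (10), and the Cauchy–Schwarz inequality. Thus

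$$\mathbb P(\mathcal N\ge1)\ge\frac{(E\mathcal N)^2}{E\mathcal N^2}\to\frac{\alpha'\cosh\varsigma}{1+\alpha'\cosh\varsigma}.$$

The limit tends to one as $a\to\infty$. Letting $a$ grow sufficiently slowly with $n$ proves (ii). ■
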